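\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\Op}{\mathrm O_\prec}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\tS}{\widetilde\Sigma}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\tu}{\widetilde u}
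\newcommand{\tw}{\widetilde w}
\newcommand{\mh}{\widehat m}
\newcommand{\uG}{\underline G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\st}{\mathsf t}
\newcommand{\dc}{d_{\mathrm c}}

\begin{document}
\title{Optimal eigenvector overlaps for ultra-high-dimensional\\ generalized spiked sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study generalized spiked sample covariance matrices whose dimension $p$ is much larger than the sample size $n$, with no upper bound on $p$. For each of the $n$ non-trivial eigenvectors, we find the deterministic equivalent of its weighted projections with error $p^{-1/2}$, where $p$ is replaced by an effective dimension if the population is ill-conditioned. For non-outlier eigenvectors, in the bulk and at the edges, we prove that the error is asymptotically Gaussian, so the rate is optimal. Previously only the outliers were covered, with error $n^{-1/4}$ and for $p\asymp n^\alpha$ \cite{seo}. We also extend the results of \cite{seo} on eigenvalue locations and individual projections to singular populations and to spikes of arbitrary size and multiplicity.
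\end{abstract}

\section{Introduction}
Principal component analysis and covariance shrinkage both use sample eigenvectors in place of population eigenvectors. When the dimension $p$ is not small relative to the sample size $n$, the two systems are far apart. The performance of these methods is then governed by the overlaps between them.

The standard setting for this question is the spiked model of Johnstone \cite{johnstone}, in which a few population eigenvalues stand out from the others. In its generalized form, the remaining eigenvalues need not be equal. Let $X$ be a $p\times n$ matrix with independent standardized entries, let $\tS$ be a generalized spiked covariance matrix with eigenvectors $\{v_j\}$ and $r$ spikes, and let $\{\tu_i\}$ be the eigenvectors of
\begin{equation}\label{Q}
\widetilde Q=n^{-1}\tS^{1/2}XX^\top\tS^{1/2}.
\end{equation}
Seo \cite{seo} analyzed $\widetilde Q$ when $p\asymp n^\alpha$ with $\alpha>1$, the non-spiked eigenvalues are mutually comparable, and the spikes are supercritical and well separated. That paper locates the eigenvalues, estimates the projections $\langle\tu_i,v_j\rangle^2$, and determines
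\begin{equation}\label{sum}
\sum_{j>r}\ell_j\langle\tu_i,v_j\rangle^2
\end{equation}
for bounded weights and $i\le r$, up to an error $n^{-1/4}$. It leaves open the case $i>r$, which is needed for shrinkage estimation and amounts to quantum unique ergodicity (QUE).

In this paper, we determine \eqref{sum} for all $i\le n$ up to an error $p^{-1/2}$, under weaker assumptions.

\subsection{Related works}
The transition at which a spike creates an outlier was discovered in \cite{bbp}. For Johnstone's model with $\log p\asymp\log n$, sharp estimates on eigenvalues and eigenvectors on both sides of the transition were obtained in \cite{bkyy} from the isotropic law of \cite{bekyy}. For that model, first-order limits under extreme aspect ratios are applied to shrinkage in \cite{df}. General populations were treated in \cite{ky,ding} for $p\asymp n$. The local laws for $p\asymp n^\alpha$ on which \cite{seo} relies come from \cite{dw,dhw}.

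For $p\asymp n$, Ledoit and P\'ech\'e \cite{lp} computed \eqref{sum} on average over $i$. Ding, Li and Yang \cite{dly} proved convergence for each $i$ in the spiked model, without a rate and assuming vanishing third moments. Without spikes, Lin and Pan \cite{linpan} obtained the rate $n^{-1/2}$ in the bulk and $n^{-1/6}$ at the edges. Nykyforchyn \cite{nyk} recently obtained the optimal dependence on the Hilbert--Schmidt norm of the observable, in the bulk and for complex entries. These works all assume $p\asymp n$. For Wigner matrices, the optimal estimate is known as eigenstate thermalization \cite{ces}, and Gaussian fluctuations were proved in \cite{bl,ces2}. See \cite{ehr} for general Hermitian mean-field models.

\subsection{An overview of main results}
We assume only that the non-spiked part $\Sigma$ of $\tS$ satisfies $\tr\Sigma^2/\|\Sigma\|^2\ge n^{1+c}$ for some $c>0$. Thus $p$ may be exponential in $n$ or larger, and $\Sigma$ may be singular.

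Theorems \ref{T1} and \ref{T2} extend \cite[Theorems 3.2 and 3.5]{seo} to this setting. They allow subcritical, nearly critical, repeated and unbounded spikes, and they exhibit the transition scale $n^{-1/3}$ predicted in \cite{seo}. The principal result is Theorem \ref{T3}. It estimates $\langle\tu_i,A\tu_j\rangle$ for a general deterministic matrix $A$, with an error measured in Hilbert--Schmidt norm. It improves the error in \cite[Theorem 3.7]{seo} from $n^{-1/4}$ to $p^{-1/2}$ and covers all non-outlier eigenvectors. Theorem \ref{T4} is the corresponding central limit theorem.

The main idea is a contraction specific to this regime. Normalize $\tr\Sigma^2=n$, so that $\|\Sigma\|\le n^{-c/2}$. The overlaps are the entries of matrices $X^\top BX$ in the eigenbasis of $X^\top\Sigma X$, and they are explicit for $B=\Sigma$. After subtracting a suitable multiple of $\Sigma$ from $B$, one integration by parts expresses the error for $B$ through the error for $\Sigma B$. The latter matrix is smaller by a power of $n$, so finitely many iterations give the optimal bound. The same computation gives the Gaussian limit, without Dyson Brownian motion or moment matching.

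Several ingredients are borrowed. Controlling overlaps by a self-improving bound on a two-resolvent trace goes back to \cite{ces}, and energy-dependent regularization of observables to \cite{cehs,linpan}. Lemma \ref{stein} is a version of the cumulant expansion \cite{kkp} and of recursive moment estimates \cite{hkr,ls}. We also use fluctuation averaging \cite{ekyy}, induction on scales \cite{ky}, the finite-rank perturbation method of \cite{bkyy}, and an eigenvalue gap argument from \cite{ntv}.

We do not treat overlaps between an outlier and a non-outlier eigenvector, or limit laws for outliers. We also do not claim that Theorem \ref{T3} is sharp at the upper edge when a spike is nearly critical.

\subsubsection*{Organization}
Section \ref{S2} describes the model and Section \ref{S3} states the results. Appendix \ref{SA} proves the local laws and the overlap estimate for the non-spiked model. Appendix \ref{SB} proves the main results.

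\subsubsection*{Notation}
We write $[k]=\{1,\dots,k\}$ and $z=E+\ii\eta$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\hs\cdot$. Standard basis vectors are $e_a\in\mathbb R^p$ and $e_\mu\in\mathbb R^n$, and scalars are identified with multiples of the identity. The constants in $\lesssim$ and $\asymp$ depend on neither $n$ nor $p$, and $n$ is always large.

\section{Model}\label{S2}
\subsection{Spiked covariance matrix model and assumptions}
Let $v_1,\dots,v_p$ be a deterministic orthonormal basis of $\mathbb R^p$, and let $V=[v_1\cdots v_r]$. In \eqref{Q} we take
\[
\tS=\Sigma+VDV^\top,\qquad \Sigma=\sum_{j>r}\sigma_jv_jv_j^\top,\qquad D=\operatorname{diag}(d_1,\dots,d_r),
\]
where $\sigma_j\ge0$ and $d_1\ge\dots\ge d_r>0$. Note that $\Sigma V=0$. Rescaling $\tS$ does not affect the eigenvectors, so we normalize $\tr\Sigma^2=n$ and set
\[
\theta=\|\Sigma\|,\qquad \st=\frac{\tr\Sigma}n\ge\frac1\theta,\qquad p_*=\frac{(\tr\Sigma)^2}{\tr\Sigma^2}=n\st^2 .
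\]

\begin{assump}\label{A}
Let $\tau>0$ be a fixed small constant.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Dimensionality.} $\theta\le n^{-\tau}$.
\item \textbf{Entries of $X$.} The entries $x_{a\mu}$ are real and independent, with $\E x_{a\mu}=0$, $\E x_{a\mu}^2=1$, and $\E|x_{a\mu}|^k\le C_k$ for a fixed sequence $(C_k)_{k\ge1}$.
\item \textbf{Spikes.} The number $r\ge0$ is fixed.
\end{enumerate}
\end{assump}

\subsection{Asymptotic laws under the non-spiked covariance matrix model}
We center the spectrum at $\st$. Define
\[
f(\zeta)=-\frac1\zeta+\frac1n\tr\frac{\Sigma}{1+\zeta\Sigma}-\st .
\]
For $z\in\mathbb C_+$, the equation $f(m)=z$ has a unique solution $m(z)\in\mathbb C_+$, and $m$ is the Stieltjes transform of a probability measure $\varrho$ \cite[Lemma 2.2]{ky}.

\begin{lem}\label{det}
Let $\mathsf R=\theta^{-1/4}$. There are real numbers $\gamma_\pm=\pm2+\mathrm o(1)$ and a function $\mh(z)$ such that, uniformly for $z\in\mathbb C_+$ with $|z|\le\mathsf R$ and for $|\zeta|\le2\mathsf R$,
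\begin{gather*}
\zeta(z-f(\zeta))=(\zeta-m)(\zeta-\mh)(1+\mathrm o(1)),\qquad m+\mh=-z+\mathrm o(1),\qquad m\mh=1+\mathrm o(1),\\
(m-\mh)^2=(z-\gamma_-)(z-\gamma_+)(1+\mathrm o(1)).
\end{gather*}
The functions $m+\mh$ and $m\mh$ extend analytically to $|z|<\mathsf R$ and are real on the real axis. The support of $\varrho$ is $[\gamma_-,\gamma_+]$. There $\mh=\overline m$, and the density is comparable to $\sqrt\kappa$, where $\kappa=\min_\pm|E-\gamma_\pm|$.
\end{lem}

\begin{proof}
Put $\nu_k=n^{-1}\tr\Sigma^k\le\theta^{k-2}$ for $k\ge2$. Then
\begin{equation}\label{series}
\zeta(z-f(\zeta))=1+z\zeta+\sum_{k\ge2}\nu_k(-\zeta)^k,
\end{equation}
which equals $(1+z\zeta+\zeta^2)(1+\mathrm O(\theta\mathsf R))$ on $|\zeta|=2\mathsf R$. By the argument principle, \eqref{series} has two zeros inside this circle. Their sum and product are analytic in $z$, real for real $z$, and equal to $-z$ and $1$ up to $\mathrm O(\theta\mathsf R^3)=\mathrm o(1)$. The discriminant is $z^2-4+\mathrm o(1)$, so it has exactly two zeros $\gamma_\pm$, which are real by symmetry. The maximum principle gives the two factorizations.

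For every $|z|\ge3$, Rouch\'e's theorem gives a unique zero of \eqref{series} in $|\zeta|<1/2$. It is analytic, real for real $z$, and asymptotic to $-1/z$. It therefore equals $m(z)$, and $\varrho$ has no mass outside $[-3,3]$. By analytic continuation, $m$ is one of the two zeros throughout the half-disc. The quadratic formula and Stieltjes inversion give the remaining claims.
\end{proof}

In particular, for bounded $z\in\mathbb C_+$,
\begin{equation}\label{imm}
|m|\asymp1,\qquad \im m\asymp\begin{cases}\sqrt{\kappa+\eta},&E\in[\gamma_-,\gamma_+],\\ \eta/\sqrt{\kappa+\eta},&\text{otherwise.}\end{cases}
\end{equation}
We define the quantiles and their spacings by
\[
\varrho([\gamma_i,\gamma_+])=i/n,\qquad \gamma_n=\gamma_-,\qquad \Delta_i=n^{-2/3}\min\{i,n+1-i\}^{-1/3}.
\]
The critical spike is $\dc=-1/m(\gamma_+)=1+\mathrm o(1)$, and $r_+=\#\{k:d_k>\dc\}$.

\section{Main results}\label{S3}
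\begin{defn}[Stochastic domination]
An event holds with high probability if, for every fixed $C$, its probability is at least $1-n^{-C}$ for large $n$. We write $U\prec W$ or $U=\Op(W)$ if $|U|\le n^\epsilon W$ with high probability for every fixed $\epsilon>0$. These statements are uniform in $p$, $\tS$, and all deterministic indices, vectors and matrices.
\end{defn}

Let $\hl_1\ge\dots\ge\hl_n$ be the largest $n$ eigenvalues of $\widetilde Q$, with orthonormal eigenvectors $\tu_i$. The centered eigenvalues are $\tl_i=\hl_i-\st$.

\subsection{Eigenvalue locations}
Set $\fa_i=f(-1/d_i)$ for $i\le r_+$ and $\fa_i=\gamma_i$ for $r_+<i\le n$.

\begin{thm}\label{T1}
Under Assumption \ref{A}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $i\le r_+$, we have $|\tl_i-\fa_i|\prec n^{-1/2}\sqrt{d_i(d_i-\dc)}+n^{-2/3}$.
\item For $r_+<i\le n$, we have $|\tl_i-\gamma_i|\prec\Delta_i$.
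\end{enumerate}
\end{thm}

Near the threshold $\fa_i-\gamma_+\asymp(d_i-\dc)^2$. Thus an eigenvalue detaches from the edge on the scale $d_i-\dc\approx n^{-1/3}$.

\subsection{Eigenvector projections}
Define, for $i\le r_+$ in the first formula and $i\le n$ in the last,
\[
\fb_i=\frac{f'(-1/d_i)}{d_i(\st+\fa_i)},\qquad \varpi=\min\{1,|d_1-\dc|,\dots,|d_r-\dc|\},\qquad \varpi_i=\varpi+(i/n)^{1/3}.
\]
We begin with the spike directions.

\begin{thm}\label{T2}
Under Assumption \ref{A}, the following hold for $k\in[r]$.
\begin{enumerate}[label=(\roman*)]
\item If $d_i\ge\dc+n^{-1/3+\tau}$, then
\[
\sum_{l\le r}\langle\tu_i,v_l\rangle^2=\fb_i\Big(1+\Op\big(n^{-1/2}(1-\dc/d_i)^{-3/2}\big)\Big),\qquad
(d_i-d_k)^2\langle\tu_i,v_k\rangle^2\prec\frac{d_i^2d_k}{n(\st+d_i)}.
\]
\item If $r_+<i\le n$, then $\langle\tu_i,v_k\rangle^2\prec(n\st\varpi_i^2)^{-1}$.
\end{enumerate}
\end{thm}

For a deterministic $A\in\mathbb R^{p\times p}$, put $B=\tS^{1/2}A\tS^{1/2}$ and
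\[
\mathcal E_{ij}(A)=n\sqrt{\hl_i\hl_j}\,\langle\tu_i,A\tu_j\rangle-\delta_{ij}\tr\big(B\,|1+m(\fa_i)\Sigma|^{-2}\big).
\]
Here $m(\fa_i)$ is the boundary value from $\mathbb C_+$. It equals $-1/d_i$ for $i\le r_+$.

\begin{thm}\label{T3}
Under Assumption \ref{A}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $d_i,d_j\ge\dc+\tau$ and $AV=A^\top V=0$, then $\mathcal E_{ij}(A)\prec\hs B$.
\item If $r_+<i,j\le n$, then $\mathcal E_{ij}(A)\prec(\varpi_i\varpi_j)^{-1}\hs B$ for every $A$.
\end{enumerate}
\end{thm}

The factor $\varpi_i$ is of order one in the bulk, whatever the spikes are. It is of order one for all $i$ if no spike is close to $\dc$.

\begin{cor}\label{C}
Suppose that Assumption \ref{A} holds, $\varpi\ge\tau$ and $\|D\|\le\tau^{-1}$. For deterministic weights $|\ell_j|\le\tau^{-1}$ and every $i\in[n]$,
\[
\sum_{j>r}\ell_j\langle\tu_i,v_j\rangle^2=\frac1{n(\st+\fa_i)}\sum_{j>r}\frac{\ell_j\sigma_j}{|1+m(\fa_i)\sigma_j|^2}+\Op(p_*^{-1/2}).
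\]
\end{cor}

\begin{proof}
Take $A=\sum_{j>r}\ell_jv_jv_j^\top$ in Theorem \ref{T3}. Then $\hs B\lesssim\sqrt n$, and the sum on the right is $\mathrm O(n\st)$. Divide by $n\hl_i\asymp n\st$ and use $\hl_i-\st-\fa_i\prec n^{-1/2}$.
\end{proof}

Our last theorem identifies the fluctuation. Let $B^\circ=B-n^{-1}\tr(B\Sigma)\Sigma$ be the component of $B$ orthogonal to $\Sigma$.

\begin{thm}\label{T4}
Suppose that Assumption \ref{A} holds, $\varpi\ge\tau$ and $\|D\|\le\tau^{-1}$. Let $A$ be symmetric with $AV=0$, and assume that $\|B\|\le n^{-\tau}\hs B$ and $\hs{B^\circ}\ge\tau\hs B>0$. For every deterministic sequence of indices $r_+<i\le n$,
\[
\mathcal E_{ii}(A)/\hs{B^\circ}\longrightarrow\mathcal N(0,2)\quad\text{in distribution.}
\]
\end{thm}

One can always choose signs $\ell_j=\pm1$ with $|\sum_j\ell_j\sigma_j^2|\le\theta^2$, and then $\hs{B^\circ}\asymp\sqrt n$. Since $\hl_i-\st-\fa_i\prec n^{-2/3}$ for $i>r_+$, the rate in Corollary \ref{C} is attained for every non-outlier index, every $\Sigma$ and every entry distribution.

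\begin{rem}[Comparison with \cite{seo}]
After multiplication by a scalar, the model of \cite{seo} satisfies Assumption \ref{A} with $\sigma_j\asymp\sqrt{n/p}$, $\st\asymp\sqrt{p/n}$ and $p_*\asymp p$. It has $r_+=r$, $\varpi\asymp1$, and bounded, separated $d_k$.

The function $f$ in \cite{seo} retains $r$ additional bulk eigenvalues. This changes the uncentered $f$ and its derivative by $\mathrm O((np)^{-1/2})$ on bounded sets, which is negligible in $\fa_i$, $\fb_i$ and Corollary \ref{C}. The two sets of uncentered quantiles agree up to $\Op(\Delta_i)$. To see this, apply Theorem \ref{T1} to the non-spiked matrix of \cite{seo} twice, counting those $r$ eigenvalues once as bulk and once as subcritical spikes.

Hence Theorem \ref{T1} contains \cite[Theorem 3.2]{seo}. Theorem \ref{T2}, together with Theorem \ref{T3} for $A=v_jv_j^\top$, contains \cite[Theorem 3.5]{seo}, and improves its bound for distinct $i,k\le r$ from $p^{-1/2}$ to $(np)^{-1/2}$. For $i\le r$, the main term in Corollary \ref{C} is that of \cite[Theorem 3.7]{seo}, because $m'(\fa_i)f'(-1/d_i)=1$.
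\end{rem}

\begin{example}[Principal component analysis]
Under the assumptions of Corollary \ref{C}, the population variance along $\tu_i$ satisfies
\[
\hl_i\,\tu_i^\top\tS\tu_i=\frac1{|m(\fa_i)|^2}+\begin{cases}\Op(n^{-1/2}),&i\le r_+,\\ \Op(n^{-1}+\theta n^{-1/2}),&r_+<i\le n.\end{cases}
\]
For $i\le r_+$, combine Theorem \ref{T2}(i) with Theorem \ref{T3}(i) for $A=\Sigma$, and use $n^{-1}\tr\Sigma^2(1+m\Sigma)^{-2}=m^{-2}-f'(m)$. For $i>r_+$, take $A=\tS$ and use $n^{-1}\tr\Sigma^2|1+m\Sigma|^{-2}=|m|^{-2}$, which follows from $\im f(m)=0$. Thus the formula of \cite{lp} holds for each individual component.
\end{example}

\appendix
\section{Local laws}\label{SA}
The local laws of \cite{dw,dhw} assume $p\asymp n^\alpha$ and a well-conditioned population, so we prove the versions that we need. Let
\[
H=n^{-1}X^\top\Sigma X-\st,\qquad G=(H-z)^{-1},\qquad \uG=n^{-1}\tr G .
\]
The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $w_k$. We write $x_\mu$ for column $\mu$ of $X$ and $\E_\mu$ for the expectation over it. Let $G^{(\mu)}$ be the resolvent of $H$ with row and column $\mu$ removed, padded with zeros. Schur's formula reads
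\begin{equation}\label{schur}
G=G^{(\mu)}+G_{\mu\mu}ss^\top,\qquad Ge_\mu=G_{\mu\mu}s,\qquad s=e_\mu-Kx_\mu,\qquad K=n^{-1}G^{(\mu)}X^\top\Sigma .
\end{equation}
Both $K$ and $XK$ are independent of $x_\mu$. We often use the Ward identity $\|Gy\|^2=\eta^{-1}\im y^\top Gy$ for real $y$.

\subsection{Basic tools}
For deterministic $W$, we say that $U\prec W$ \emph{in moments} if $\|U\|_{L^q}\le C_{q,\epsilon}n^\epsilon W$ for all $q$ and $\epsilon>0$. This implies $U\prec W$. The converse holds whenever $\|U\|_{L^q}\le C_qn^CW$ for all $q$. The basic resolvent and eigenvector estimates below have such crude bounds, since $\|G\|\le|\eta|^{-1}$ and eigenvectors are normalized, and we use them in moments without further comment. Bounds in moments can be multiplied and maximized over polynomially many indices. By Minkowski's inequality, they can also be summed over \emph{any} number of indices. This replaces union bounds over $[p]$.

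For deterministic $b$ and $B$, Burkholder's inequality and \cite[Lemma B.26]{bs} give the first two of the following bounds in moments, and the other two follow entrywise:
\begin{equation}\label{LD}
b^\top x_\mu\prec\|b\|,\quad x_\mu^\top Bx_\mu-\tr B\prec\hs B,\quad \hs{BX}\prec\sqrt n\hs B,\quad \hs{X^\top BX-\tr B}\prec n\hs B .
\end{equation}

\begin{lem}\label{norm}
We have $\|\Sigma X\|\prec\sqrt n$ and $\|H\|\prec1$.
\end{lem}

\begin{proof}
Let $A$ be deterministic and let $\mathsf N$ be the $L^{2q}$ norm of $\|AX\|$. As in \cite{rud}, apply symmetrization and the noncommutative Khintchine inequality to $\sum_\mu(Ax_\mu)(Ax_\mu)^\top$. The vectors span a space of dimension at most $n$, so
\[
\mathsf N^2\le n\|A\|^2+C_q\sqrt{\log n}\,\big\|\max_\mu\|Ax_\mu\|\big\|_{L^{2q}}\,\mathsf N .
\]
Hence $\|AX\|\prec\sqrt n\|A\|+\hs A$ in moments, which proves the first claim. The off-diagonal part of $X^\top\Sigma X$ is four times the average of $X_I^\top\Sigma X_{I^c}$ over $I\subset[n]$, where $X_I$ has the columns outside $I$ set to zero. Conditioning on $X_I$ and taking $A=X_I^\top\Sigma$ bounds each term by $\Op(n)$ in moments. Finally, $H_{\mu\mu}\prec n^{-1/2}$.
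\end{proof}

Call $X$ \emph{admissible} if it satisfies Assumption \ref{A}(ii) for some sequence $(C_k)$. For $e=(a,\mu)$, write $\partial_e=\partial/\partial x_{a\mu}$. For a $p\times n$ matrix function $F$, put $\dv F=\sum_e\partial_eF_e$ and $F\cdot\nabla=\sum_eF_e\partial_e$. All functions below are smooth, with derivatives of polynomial growth.

\begin{lem}\label{stein}
\begin{enumerate}[label=(\roman*)]
\item For admissible $X$, there are admissible matrices $X^e$, with moment constants depending only on $(C_k)$, such that
\begin{align}
\big|\E\big[\tr X^\top F-\dv F\big]\big|&\le C\sum_e\E|\partial_e^2F_e(X^e)|,\label{ibp2}\\
\Big|\E\Big[\tr X^\top F-\dv F-\frac12\sum_e(\E x_e^3)\,\partial_e^2F_e\Big]\Big|&\le C\sum_e\E|\partial_e^3F_e(X^e)|.\label{ibp3}
\end{align}
\item Let $N=\tr X^\top F+N_0$ with $F,N_0$ real. Let $L>0$ and $\omega_e\ge0$ be deterministic, with $\sum_e\omega_e\lesssim1$. Suppose that, in moments and for every admissible $X$,
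\begin{gather*}
N_0+\dv F\prec L,\qquad F\cdot\nabla N\prec L^2,\\
\partial_e^2F_e\prec\omega_eL,\qquad |\partial_eF_e\,\partial_eN|+|F_e\,\partial_e^2N|\prec\omega_eL^2,\qquad F_e(\partial_eN)^2\prec\omega_eL^3 .
\end{gather*}
Then $N\prec L$ in moments for every admissible $X$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $x=x_e$. The functional $\varphi\mapsto\E[x\varphi(x)-\varphi'(x)]$ vanishes on affine functions. After subtracting $\frac12\E x^3\,\E\varphi''(x)$, it vanishes on quadratics. By Taylor's formula with integral remainder, these two functionals are bounded by $C\int|\varphi''|k$ and $C\int|\varphi'''|k$, where
\[
k(t)=\E\big[(1+|x|)^3\mathbf 1(|x|\ge|t|)\big].
\]
For a large constant $C$, the symmetric measure $k(t)\,\dd t/C$ has mass and second moment at most $1/2$. Adding two symmetric atoms, at points whose square lies in $[1/2,2]$, turns it into a centered probability law with variance one and bounded moments. Let $X^e$ be $X$ with entry $e$ resampled from this law, and sum over $e$.

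(ii) By scaling, take $L=1$. Put $\langle t\rangle=(1+t^2)^{1/2}$ and $g(t)=t\langle t\rangle^{q-2}$ with $q\ge1$. Then $|g|+|g'|+|g''|\le C_q\langle t\rangle^{q-1}$ and $\langle N\rangle^q\le Ng(N)+\langle N\rangle^{q-1}$. Applying \eqref{ibp2} to $g(N)F$ gives
\[
\E[Ng(N)]=\E\big[(N_0+\dv F)g(N)+g'(N)F\cdot\nabla N\big]+\mathrm O\Big(\sum_e\E\big|\partial_e^2(g(N)F_e)(X^e)\big|\Big).
\]
Each term is at most $\langle N\rangle^{q-1}$ times one of the quantities in the hypothesis. This proves $\E\langle N\rangle\prec1$. By H\"older's inequality, if $\E\langle N\rangle^{q-1/2}\prec1$ for all admissible matrices, then $\E\langle N\rangle^q\prec1$ for all of them. Induct on $q$.
\end{proof}

\subsection{Rigidity and delocalization}
By Lemma \ref{norm} and a diagonal argument, there is a deterministic $R=n^{\mathrm o(1)}$ with $R\ge10$ such that $\|H\|\le R$ with high probability. For fixed $\epsilon>0$, set
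\[
\mathbf D=\{z:|E|\le R,\ n^{-1+\epsilon}\le\eta\le1\},\qquad \Psi=\sqrt{\frac{\im m}{n\eta}}+\frac1{n\eta}.
\]
By Lipschitz continuity and a net argument, the estimates below hold simultaneously in $z$.

\begin{lem}\label{rig}
On $\mathbf D$ we have $\uG-m\prec(n\eta)^{-1}$ and $G_{\mu\nu}-\delta_{\mu\nu}m\prec\Psi$. Moreover,
\begin{equation}\label{count}
|\lambda_k-\gamma_k|\prec\Delta_k,\qquad \sup_{x\in\mathbb R}\sum_k\frac1{1+n|\lambda_k-x|}\prec1 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the self-consistent equation.} Let
\[
\Omega=\max_{\mu,\nu}|G_{\mu\nu}-\delta_{\mu\nu}m|,\qquad \Upsilon=n^{-1/2}\max_\nu\|Ge_\nu\| .
\]
We work either at $\eta=1$ or on the event $\Omega\le|m|/2$. In both cases $|G_{\mu\mu}|^{\pm1}\prec1$, since $\|H\|\prec1$ and $|m|\gtrsim1/R$. Hence $n^{-1/2}\prec\Upsilon\prec(n\eta)^{-1/2}$ and $\|G^{(\mu)}e_\nu\|\prec\sqrt n\,\Upsilon$.

Put $W_1=H$, $\nu_1=0$, and $W_k=n^{-1}X^\top\Sigma^kX$ for $k\ge2$, so that $\|W_k\|\prec\theta^{k-2}$ for $k\ge2$. Let $U^k=W_kG$ and $u_k=n^{-1}\tr U^k$. By \eqref{schur},
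\[
U^k_{\mu\mu}/G_{\mu\mu}=(W_k)_{\mu\mu}-n^{-1}x_\mu^\top\Sigma^kXKx_\mu .
\]
Its $\E_\mu$-expectation is $\nu_k-n^{-1}\tr W_{k+1}G^{(\mu)}$. Thus \eqref{schur}, \eqref{LD} and Lemma \ref{norm} give
\begin{equation}\label{sc1}
\frac{U^k_{\mu\mu}}{G_{\mu\mu}}=\nu_k-u_{k+1}+\cZ^k_\mu+\Op(\Upsilon^2),\qquad \cZ^k_\mu:=(1-\E_\mu)\frac{U^k_{\mu\mu}}{G_{\mu\mu}}\prec\Upsilon .
\end{equation}
For $\nu\ne\mu$, the same tools give
\[
G_{\nu\mu}=-G_{\mu\mu}e_\nu^\top Kx_\mu\prec\Upsilon,\qquad U^k_{\mu\nu}-\frac{U^k_{\mu\mu}G_{\mu\nu}}{G_{\mu\mu}}=n^{-1}x_\mu^\top\Sigma^kXG^{(\mu)}e_\nu\prec\Upsilon .
\]
Fix $k_0$ with $\theta^{k_0-1}\le n^{-2}$, so that $u_{k_0+1}\prec n^{-1}$. Downward induction in \eqref{sc1} yields $U^k_{\mu\mu}\prec1$, and hence $U^k_{\mu\nu}\prec\Upsilon$, for $k\le k_0$. Since $U^1=1+zG$, the case $k=1$ gives $G_{\mu\mu}-\uG\prec\Upsilon$. Therefore $\Omega\prec|\uG-m|+\Upsilon$.

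Multiply \eqref{sc1} by $G_{\mu\mu}$ and average over $\mu$. With $[\cZ^k]=n^{-1}\sum_\mu\cZ^k_\mu$, this gives
\[
u_k=\uG\big(\nu_k-u_{k+1}+[\cZ^k]\big)+\Op(\Upsilon^2).
\]
Iterating from $u_1=1+z\uG$ and using \eqref{series} and Lemma \ref{det}, we obtain
\begin{equation}\label{sc2}
|\uG-m|\,|\uG-\mh|\prec\Upsilon^2+\max_{k\le k_0}|[\cZ^k]| .
\end{equation}

\emph{Step 2: stability.} Fix $E$. Suppose that for $\eta'\in[\eta,1]$ the left side of \eqref{sc2} is at most a nonincreasing function $\sigma(\eta')=\mathrm o(1)$. Then, at height $\eta$,
\begin{equation}\label{stab}
|\uG-m|\lesssim\sigma/\sqrt{\kappa+\eta+\sigma}.
\end{equation}
This is immediate if $\sigma\gtrsim|m-\mh|^2$. Otherwise $\sigma<|m-\mh|^2/4$ on the whole segment, because $|m-\mh|$ is comparable to an increasing function of $\eta'$. So $|\uG-m|$ never equals $|m-\mh|/2$ there. It is smaller at $\eta'=1$, where $\im\mh\le-1/2$, and hence it is smaller throughout. This gives $|\uG-m|\le2\sigma/|m-\mh|$ and proves \eqref{stab}.

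The right side of \eqref{sc2} is $\Op((n\eta)^{-1/2})$, so $\Omega\prec(n\eta)^{-1/4}$, which is much smaller than $|m|$. Descending from $\eta=1$ along a grid of mesh $n^{-4}$ therefore removes the restriction $\Omega\le|m|/2$.

\emph{Step 3: fluctuation averaging.} Suppose that $\uG-m\prec(n\eta)^{-b}$ on $\mathbf D$ for some $b\in[1/4,1]$. By the Ward identity,
\[
\Upsilon^2\prec\psi^2:=\frac{\im m+(n\eta)^{-b}}{n\eta}.
\]
We claim that $[\cZ^k]\prec\psi^2$, and we drop the index $k$. Let $Q_\nu=1-\E_\nu$, and let $I\not\ni\mu$ be a nonempty set of bounded size. For $t\in\mathbb C^I$, define $c_\alpha(t)$, $\alpha\in I$, and $\varphi(t)$ by
\[
G_{\alpha\alpha}c_\alpha=t_\alpha\Big(G_{\alpha\mu}-\sum_{\beta\in I\setminus\{\alpha\}}G_{\alpha\beta}c_\beta\Big),\qquad
\varphi(t)=\frac{U_{\mu\mu}-\sum_\alpha U_{\mu\alpha}c_\alpha}{G_{\mu\mu}-\sum_\alpha G_{\mu\alpha}c_\alpha}.
\]
For $I'\subset I$, Schur's formula shows that $\varphi(\mathbf 1_{I'})$ is the ratio $U_{\mu\mu}/G_{\mu\mu}$ for the model with the columns in $I'$ deleted. It is therefore annihilated by $Q_I=\prod_{\nu\in I}Q_\nu$ unless $I'=\emptyset$. For small $\epsilon'>0$, with high probability, $\varphi$ is analytic on the polydisc of radius $n^{-\epsilon'}/\psi$, and there $|c_\alpha|\le1$ and $\varphi-\varphi(0)\prec\psi$. Cauchy's estimate for the mixed derivative gives
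\[
Q_I\cZ_\mu=Q_\mu Q_I\sum_{I'\subset I}(-1)^{|I'|}\varphi(\mathbf 1_{I'})\prec\psi^{|I|+1}.
\]
Now expand $\E|[\cZ]|^{2q}$. In a term where $l$ indices occur exactly once, insert $\E_\nu+Q_\nu$ for each of these indices in front of every factor. The expectation vanishes unless each such $\nu$ carries a $Q_\nu$ in a factor other than its own. The term is thus $\Op(\psi^{2q+l})$. There are $\mathrm O(n^{q+l/2})$ such terms and $n^{-1/2}\prec\psi$, so $\E|[\cZ]|^{2q}\prec\psi^{4q}$, as claimed.

\emph{Step 4: conclusion.} By \eqref{sc2} and \eqref{stab}, $\uG-m\prec\psi^2/\sqrt{\kappa+\eta+\psi^2}$. This improves $b$ to $(1+b)/2$, and iteration proves both local laws.

Take $b=1$, $\eta=n^{-2/3}$, and $E\notin[\gamma_-,\gamma_+]$ with $\kappa\ge n^{-2/3+\epsilon}$. The same bound gives $\im\uG\prec n^{-\epsilon/2}(n\eta)^{-1}$, so no eigenvalue lies at such an $E$. The Helffer--Sj\"ostrand formula converts this fact and the averaged law into
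\[
\sup_E\big|\#\{k:\lambda_k\ge E\}-n\varrho([E,\infty))\big|\prec1,
\]
and the square-root density then gives \eqref{count}. These last two deductions are deterministic and are the same as for the semicircle law; see \cite{bgk}.
\end{proof}

For $b,b'\in\mathbb C^p$, define
\[
y(b)=n^{-1/2}X^\top b,\qquad \cG_{bb'}=y(b)^\top Gy(b'),\qquad \Pi=m(1+m\Sigma)^{-1}.
\]

\begin{lem}\label{iso}
For deterministic unit vectors $b,b'$ and $z\in\mathbf D$ with $|E|\le10$, we have $\cG_{bb'}-b^\top\Pi b'\prec\Psi$. Moreover, for every deterministic $b$,
\begin{equation}\label{deloc}
e_\mu^\top w_k\prec n^{-1/2},\qquad b^\top Xw_k\prec\|b\| .
\end{equation}
\end{lem}

\begin{proof}
Fix $z$ and deterministic $\psi\in[\Psi,1]$ and $\Phi\ge\psi$. Put $\Phi_1=1+\Phi$. We first show that if
\begin{equation}\label{isoh}
\cG_{bb'}-b^\top\Pi b'\prec\Phi,\qquad \im\cG_{bb}\prec n\eta\psi^2
\end{equation}
for all real unit vectors and all admissible $X$, then the first bound improves to $L=\Phi_1\sqrt{\Phi\psi}$.

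For $e=(a,\mu)$, let
\[
b_*=\Sigma e_a,\qquad k_a=\|b_*\|,\qquad g_\mu(b)=e_\mu^\top Gy(b),\qquad q_a(b)=e_a^\top b-\cG_{b_*b}.
\]
For a unit vector $b$, \eqref{schur} and \eqref{LD} give
\[
g_\mu(b)=G_{\mu\mu}x_\mu^\top\big(n^{-1/2}b-K^\top y(b)\big)\prec n^{-1/2}\big(1+\|Gy(b)\|+|g_\mu(b)|\,\|s\|\big).
\]
Since $n^{-1/2}\|s\|\prec(n\eta)^{-1/2}$, the last term can be absorbed. Thus $g_\mu(b)\prec\psi\|b\|$ for all $b$. With $\mathsf D=\sqrt n\,\partial_e$ and subscripts omitted, direct differentiation gives the closed system
\begin{align*}
\mathsf D\cG_{bb'}&=q(b)g(b')+g(b)q(b'),&\mathsf Dg(b)&=G_{\mu\mu}q(b)-g(b_*)g(b),\\
\mathsf Dq(b)&=-q(b_*)g(b)-g(b_*)q(b),&\mathsf DG_{\mu\mu}&=-2G_{\mu\mu}g(b_*).
\end{align*}
Let $u,u'$ be real unit vectors and $\widehat u=(1+m\Sigma)u$. Set
\[
N=\cG_{\widehat uu'}-\widehat u^\top\Pi u',\qquad F_e=n^{-1/2}u_ag_\mu(u'),\qquad N_0=-m\big(u^\top u'-\cG_{\Sigma u,u'}\big).
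\]
Then $N=\tr X^\top F+N_0$, and
\[
N_0+\dv F=(\uG-m)\big(u^\top u'-\cG_{\Sigma u,u'}\big)-\frac1n\sum_\mu g_\mu(\Sigma u)g_\mu(u')\prec\Phi_1\psi .
\]
Because $\sum_au_aq_a(b)=u^\top b-\cG_{\Sigma u,b}$, summing first over $a$ shows that $F\cdot\nabla N$ and $\overline F\cdot\nabla N$ are $\Op(\Phi_1\psi^2)$.

For $b\in\{\widehat u,u'\}$, \eqref{isoh} gives
\[
q_a(b)\prec\pi_a:=|u_a|+|e_a^\top(1+m\Sigma)^{-1}u'|+k_a\Phi\lesssim\Phi_1,
\]
and also $q_a(b_*)\prec\Phi_1k_a$. The system above then yields
\[
\mathsf Dg(u')\prec\pi_a,\qquad \mathsf D^2g(u')\prec\Phi_1k_a\psi,\qquad \mathsf DN\prec\pi_a\psi,\qquad \mathsf D^2N\prec\Phi_1\pi_a .
\]
These imply the last three hypotheses of Lemma \ref{stein}(ii) with $\omega_e=n^{-3/2}|u_a|\pi_a/\Phi$. Here $\sum_e\omega_e\lesssim1$, since $\sum_ak_a^2=n$ and $\Phi\gtrsim n^{-1/2}$. Applying that lemma to the real and imaginary parts gives $N\prec L$. By linearity, this is the claimed improvement.

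At $\eta=1$ we have $\cG_{bb'}\prec1$. For real $b$, the function $\eta|\cG_{bb}|$ is nondecreasing in $\eta$, because $|\partial_\eta\cG_{bb}|\le\eta^{-1}\im\cG_{bb}$. Let $\delta=\epsilon/10$, and suppose that $\cG_{bb'}\prec1$ at one height. By polarization, \eqref{isoh} holds at all heights in $\mathbf D$ that are lower by a factor at most $n^\delta$, with $\Phi=n^\delta$ and $\psi=n^\delta(n\eta)^{-1/2}$. For these values $L\lesssim1$. After finitely many steps, $\cG_{bb'}\prec1$ on the whole domain.

Taking $z=\lambda_k+\ii n^{-1+\epsilon}$ in the spectral decompositions of $\im G_{\mu\mu}$ and $\im\cG_{bb}$ proves \eqref{deloc}. In turn, \eqref{deloc} gives $\im\cG_{bb}\prec\im\uG\prec n\eta\Psi^2$. We may thus take $\psi=\Psi$ and iterate $\Phi\mapsto\sqrt{\Phi\Psi}$, starting from $\Phi=1$.
\end{proof}

Let $Y=n^{-1/2}X^\top V$, and note that $\Pi V=mV$. For a small fixed $c>0$, let $\mathcal C$ be the positively oriented boundary of the rectangle $[\gamma_--c,\gamma_++c]\times[-c,c]$. With high probability, for $x,x'$ outside $\mathcal C$,
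\begin{equation}\label{cauchy}
G(x)=\frac1{2\pi\ii}\oint_{\mathcal C}\frac{G(z)\,\dd z}{x-z},\qquad G(x)G(x')=\frac1{2\pi\ii}\oint_{\mathcal C}\frac{G(z)\,\dd z}{(x-z)(x'-z)} .
\end{equation}

\begin{lem}[Local laws outside the support]\label{out}
On $\mathcal C$, both $G_{\mu\mu}-m$ and $\cG_{bb'}-b^\top\Pi b'$ are $\Op(n^{-1/2})$ for deterministic unit vectors $b,b'$. Simultaneously for all $x=\gamma_++\kappa$ with $\kappa\ge n^{-2/3+\epsilon}$,
\[
\|Y^\top G(x)Y-m(x)\|+\kappa\,\|Y^\top G(x)^2Y-m'(x)\|\prec\varepsilon(x):=\frac{n^{-1/2}}{\kappa^{1/4}+\kappa}.
\]
\end{lem}

\begin{proof}
Let $E\notin[\gamma_-,\gamma_+]$ with $n^{-2/3+\epsilon/2}\le\kappa\le5$, and put $\eta_0=n^{-1/2}\kappa^{1/4}\le\kappa$. For $\eta_0\le\eta\le1$, \eqref{imm} gives $\Psi\lesssim n^{-1/2}\kappa^{-1/4}$. With high probability the spectrum is at distance at least $\kappa/2$ from $E$. Hence, for real $y$ and $0\le\eta\le\eta_0$,
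\[
\big|y^\top\big(G(E+\ii\eta)-G(E+\ii\eta_0)\big)y\big|\lesssim\im y^\top G(E+\ii\eta_0)y .
\]
Also $|m(E+\ii\eta)-m(E+\ii\eta_0)|\lesssim\im m(E+\ii\eta_0)\asymp n^{-1/2}\kappa^{-1/4}$. By polarization and conjugation, both local laws therefore hold with error $n^{-1/2}\kappa^{-1/4}$ for all $|\eta|\le1$. Together with Lemmas \ref{rig} and \ref{iso}, this gives the first claim. The second follows from Cauchy's estimate on a circle of radius $\kappa/2$ when $\kappa\le1$, and from \eqref{cauchy} when $\kappa\ge1$.
\end{proof}

\subsection{Overlaps under the non-spiked covariance matrix model}
For $B\in\mathbb R^{p\times p}$ and $|z|\le5$, define
\[
\alpha_B(z)=\tr B\Theta(z),\qquad \Theta(z)=\big(1+(m+\mh)\Sigma+m\mh\Sigma^2\big)^{-1}.
\]
By Lemma \ref{det}, $\Theta$ is analytic, including across the edges, and equals $|1+m\Sigma|^{-2}$ on the support of $\varrho$. We have $\|\Theta-1\|\lesssim\theta$ and $\hs{\Theta-1}\lesssim\sqrt n$. Hence, for $|z|\le4$,
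\begin{equation}\label{al0}
|\alpha_B-\tr B|+|\alpha_B'|+|\alpha_B''|\lesssim\sqrt n\hs B .
\end{equation}
We need three identities:
\begin{gather}
\alpha_\Sigma(x)=n(\st+x)\quad(\gamma_-\le x\le\gamma_+),\qquad \int\frac{\alpha_B(t)}{t-z}\,\varrho(\dd t)=\tr B\Pi(z),\label{al1}\\
\int\frac{\alpha_{\Sigma B}(t)-\alpha_{\Sigma B}(z)}{t-z}\,\varrho(\dd t)=\tr B-\alpha_B(z)-(m+\mh)\alpha_{\Sigma B}(z).\label{al2}
\end{gather}
The first is the imaginary part of $m(\st+x)=-1+n^{-1}\tr\Sigma\Pi$. The second is Stieltjes inversion, since $\im\Pi=(\im m)\Theta$ on the support. The third follows from the second and $\Pi\Sigma=1-\Theta(1+\mh\Sigma)$, and it extends to real $z$ by continuity.

Call $B$ \emph{regular at} $x\in[-3,3]$ if $\alpha_{\Sigma B}(x)=0$. For any $B$, the matrix
\begin{equation}\label{reg}
B-c_x\Sigma,\qquad c_x=\alpha_{\Sigma B}(x)/\alpha_{\Sigma^2}(x)=\mathrm O(n^{-1/2}\hs B),
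\end{equation}
is regular at $x$ and has Hilbert--Schmidt norm $\mathrm O(\hs B)$.

\begin{prop}\label{eth}
For every deterministic $B\in\mathbb R^{p\times p}$,
\[
\max_{k,l}\big|w_k^\top X^\top BXw_l-\delta_{kl}\alpha_B(\gamma_k)\big|\prec\hs B .
\]
\end{prop}

\begin{proof}
Suppose that the bound holds with right side $\Lambda\hs B$ for all $B$ and all admissible $X$, where $\Lambda\ge1$ is deterministic. By \eqref{LD} and \eqref{al0}, this is true for $\Lambda=n$. We show that $\Lambda$ can then be replaced by
\begin{equation}\label{contract}
\Lambda(\theta+\Lambda^{-1})^{1/6}.
\end{equation}
As $\theta\le n^{-\tau}$, finitely many iterations reach $n^\epsilon$ for any fixed $\epsilon>0$.

\emph{Step 1: reduction.} Fix $x,x'\in[-3,3]$, and let $B$ be regular at $x$ with $\hs B\le1$. Put
\[
J=n^{-1}G(x+\ii/n),\qquad P=\im J=J\overline J,
\]
and define $J',P'$ in the same way at $x'$. Set
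\[
M=X^\top BX-\alpha_B(x),\qquad M_1=X^\top\Sigma BX,\qquad Z=J'MJ,\qquad N=\hs Z^2 .
\]
We will prove
\begin{equation}\label{goal}
N\prec L:=\Lambda^2(\theta+\Lambda^{-1})^{1/3}.
\end{equation}
This suffices. Indeed, let $x,x'$ range over a grid of mesh $1/n$. At the grid points nearest to $\lambda_l,\lambda_k$ we have $(w_k^\top Mw_l)^2\le4N$ and $\alpha_B(x)-\alpha_B(\gamma_l)\prec n^{-1/6}$. For a general $B$, apply this to \eqref{reg}. By \eqref{al1}, the part $c_x\Sigma$ contributes $c_xn\delta_{kl}(\lambda_k-\gamma_k)\prec n^{-1/6}\hs B$.

To prove \eqref{goal}, we apply Lemma \ref{stein}(ii) with
\[
\Gamma=PM^\top P'=JZ^*J',\qquad F=BX\Gamma,\qquad N_0=-\alpha_B(x)\tr\Gamma .
\]

\emph{Step 2: a priori bounds.} For vectors and matrices of size $n$, let $\|\cdot\|_1$ and $\|\cdot\|_\infty$ be the sum and the maximum of the moduli of their entries \emph{in the basis} $\{w_k\}$. We use the inequalities
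\begin{equation}\label{rules}
\|ATA'\|_1\le\|A\|_1\|T\|_\infty\|A'\|_1,\qquad |\tr AT|\le\|A\|_1\|T\|_\infty,
\end{equation}
together with $\|AA'\|_1\le\|A\|_1\|A'\|_1$ and $\|TA\|_\infty\le\|T\|_\infty\|A\|_1$. By \eqref{count} and \eqref{deloc},
\begin{equation}\label{basic}
\|J\|_1+\|J'\|_1\prec1,\qquad \|e_\mu\|_\infty\prec n^{-1/2},\qquad \|X^\top b\|_\infty\prec\|b\| .
\end{equation}
Applying the last bound to the rows and columns of $B$ gives $\|BXw_k\|+\|B^\top Xw_k\|\prec1$. Hence
\begin{equation}\label{BB}
\|X^\top CX\|_\infty\prec1\qquad\text{for }C\in\{B^\top B,\ B^2,\ (B^\top)^2\}.
\end{equation}
By the induction hypothesis and \eqref{al0}, the $(k,l)$ entry of $M$ is $\Op(\Lambda+\delta_{kl}\sqrt n|\lambda_k-x|)$. The same bound holds for $M_1$ \emph{with an extra factor $\theta$}, because $\hs{\Sigma B}\le\theta$ and $\alpha_{\Sigma B}(x)=0$. Since $|w_k^\top Jw_k|\le\min\{1,(n|\lambda_k-x|)^{-1}\}$, it follows that
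\begin{equation}\label{apriori}
\|Z\|_1+\|\Gamma\|_1\prec\Lambda,\qquad \|M_1J\|_\infty+\|M_1\overline J\|_\infty\prec\theta\Lambda .
\end{equation}
Next let $z=x+\ii/n$, so that $\alpha_{\Sigma B}(z)=\mathrm O(n^{-1/2})$. The induction hypothesis gives
\[
\tr M_1J=\frac1n\sum_k\frac{\alpha_{\Sigma B}(\lambda_k)-\alpha_{\Sigma B}(z)}{\lambda_k-z}+\Op(\theta\Lambda+n^{-1/2}).
\]
By \eqref{al0}, the summand is an $\mathrm O(\sqrt n)$-Lipschitz function of $\lambda_k$. Since $\sum_k\Delta_k\lesssim1$, rigidity and \eqref{al2} yield
\begin{equation}\label{key}
\tr M_1J=\tr B-\alpha_B(x)+\Op(\theta\Lambda+n^{-1/2}).
\end{equation}

\emph{Step 3: the divergence.} For any $C$, we have $\partial_e(X^\top CX)=e_\mu e_a^\top CX+X^\top Ce_ae_\mu^\top$. Therefore
\begin{equation}\label{contr}
\sum_{e=(a,\mu)}e_a^\top BXA_1\,\partial_e(X^\top CX)\,A_2e_\mu=\tr(A_1^\top X^\top B^\top CXA_2)+\tr(X^\top CBXA_1)\tr A_2 .
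\end{equation}
With $T_e=\partial_e(X^\top\Sigma X)$, we have $\partial_eJ=-JT_eJ$ and $\partial_eP=-\im(JT_eJ)$. Now
\[
\dv F=\tr B\tr\Gamma+\sum_ee_a^\top BX(\partial_e\Gamma)e_\mu,
\]
and the derivative may fall on any of the three factors of $\Gamma=PM^\top P'$.
\begin{itemize}
\item On $M^\top$, it contributes $\Op(1)$, by \eqref{contr} with $C=B^\top$ and \eqref{BB}.
\item On $P'$, it contributes $-\im\big[\tr((M_1A_1)^\top J')+\tr(M_1A_1)\tr J'\big]$, where $A_1=PM^\top J'=\overline JZ^\top$. This is $\Op(\theta\Lambda^2)$ by \eqref{apriori}.
\item On $P$, it contributes $-\im\big[\tr((M_1J)^\top A_2)+\tr(M_1J)\tr A_2\big]$, where $A_2=JM^\top P'=Z^\top\overline{J'}$. The first trace is $\Op(\theta\Lambda^2)$. In the second term, insert \eqref{key}, whose main term is real, and use $\im\tr A_2=\tr\Gamma$. The contribution is $-(\tr B-\alpha_B(x))\tr\Gamma+\Op(\theta\Lambda^2+\Lambda)$.
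\end{itemize}
The main terms cancel, and we obtain
\begin{equation}\label{h1}
N_0+\dv F\prec\theta\Lambda^2+\Lambda .
\end{equation}

\emph{Step 4: the remaining hypotheses.} Denote $F\cdot\nabla$ by a dot. Then
\[
n\dot H=M_1\Gamma+(M_1\Gamma)^\top,\qquad \dot M=\Gamma^\top X^\top B^\top BX+X^\top B^2X\Gamma .
\]
By \eqref{apriori} and \eqref{BB}, $\|n\dot H\|_\infty\prec\theta\Lambda^2$ and $\|\dot M\|_\infty\prec\Lambda$. Since
\begin{equation}\label{dZ}
\dot Z=-J'(n\dot H)Z+J'\dot MJ-Z(n\dot H)J,
\end{equation}
we conclude that
\begin{equation}\label{h2}
F\cdot\nabla N\prec\theta\Lambda^4+\Lambda^2 .
\end{equation}
Finally, let $b_a=\|Be_a\|+\|B^\top e_a\|$ and $\beta_a=b_a+\|\Sigma e_a\|\lesssim1$. For $j=1,2$, \eqref{basic} gives
\[
\|n\partial_e^jH\|_\infty+\|\partial_e^jM\|_\infty\prec n^{-j/2}\beta_a .
\]
Formula \eqref{dZ} holds for any directional derivative. Applying it once and twice gives
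\[
\|\partial_e^jZ\|_1+\|\partial_e^j\Gamma\|_1\prec n^{-j/2}\beta_a\Lambda,\qquad \partial_e^jN\prec n^{-j/2}\beta_a\Lambda^2 .
\]
Moreover,
\begin{equation}\label{dF}
\partial_e^jF_e=jB_{aa}\,e_\mu^\top(\partial_e^{j-1}\Gamma)e_\mu+e_a^\top BX(\partial_e^j\Gamma)e_\mu ,
\end{equation}
so $F_e\prec n^{-1/2}b_a\Lambda$, $\partial_eF_e\prec n^{-1}b_a\Lambda$ and $\partial_e^2F_e\prec n^{-3/2}b_a\beta_a\Lambda$. Take $\omega_e=n^{-3/2}b_a\beta_a$, for which $\sum_e\omega_e\lesssim1$ by the Cauchy--Schwarz inequality. The last three quantities in Lemma \ref{stein}(ii) are then dominated by $\omega_e\Lambda$, $\omega_e\Lambda^3$ and $\omega_e\Lambda^5$. Together with \eqref{h1} and \eqref{h2}, this verifies all hypotheses of that lemma and proves \eqref{goal}.
\end{proof}

\section{Proof of the main results}\label{SB}
The matrix $\widetilde H=H+YDY^\top$ has eigenvalues $\tl_i$. Choose its orthonormal eigenvectors $\tw_i$ so that $(n\hl_i)^{1/2}\tu_i=\tS^{1/2}X\tw_i$, and put $c_i=DY^\top\tw_i\in\mathbb R^r$. Then
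\begin{equation}\label{ev}
(H-\tl_i)\tw_i=-Yc_i,\qquad \langle\tu_i,v_k\rangle^2=\frac{c_i(k)^2}{d_k\hl_i},\qquad n\sqrt{\hl_i\hl_j}\,\langle\tu_i,A\tu_j\rangle=\tw_i^\top X^\top BX\tw_j .
\end{equation}
For $x=\gamma_++\kappa$, let $d(x)=-1/m(x)$. This function increases from $\dc$ to $\infty$, and its inverse is $d\mapsto f(-1/d)$. The square-root density gives $d'(x)\asymp1+\kappa^{-1/2}$. Hence, with $d=d(x)$,
\begin{equation}\label{scales}
d-\dc\asymp\sqrt\kappa+\kappa,\qquad d'(x)\asymp\frac d{d-\dc},\qquad m'(x)\asymp n\varepsilon(x)^2\asymp\frac1{d(d-\dc)} .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
For $i>r$, the claim follows from the interlacing $\lambda_i\le\tl_i\le\lambda_{i-r}$ and \eqref{count}. Let $i\le r$ and $x_0=\gamma_++n^{-2/3+\epsilon}$, so that $\lambda_1<x_0$ with high probability.

For $x\ge x_0$, the number of eigenvalues of $\widetilde H$ above $x$ equals the number of negative eigenvalues of $D^{-1}+Y^\top G(x)Y$, by Sylvester's law of inertia. Let $h_i(x)$ be the $i$th smallest eigenvalue of this matrix. Then $\tl_i>x$ if and only if $h_i(x)<0$. By Lemma \ref{out} and \eqref{scales}, with high probability,
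\begin{equation}\label{secular}
\big|h_i(x)-d_i^{-1}+d(x)^{-1}\big|\le n^{\epsilon/2}\varepsilon(x)=\mathrm o\Big(\frac{d(x)-\dc}{d(x)^2}\Big)\qquad\text{for all }x\ge x_0 .
\end{equation}
If $\tl_i>x_0$, then $h_i(\tl_i)=0$. With $d=d(\tl_i)$, this gives $|d_i-d|\lesssim n^{\epsilon/2}d^2\varepsilon(\tl_i)=\mathrm o(d-\dc)$. Hence $i\le r_+$, and \eqref{scales} yields
\[
|\tl_i-\fa_i|\lesssim n^{-1/2+\epsilon/2}\sqrt{d_i(d_i-\dc)}.
\]
If $\tl_i\le x_0$, then $h_i(x_0)\ge0$, so $d_i-\dc\lesssim d(x_0)-\dc$ and $|\fa_i-\gamma_+|\lesssim n^{-2/3+\epsilon}$. Since $\lambda_i\le\tl_i\le x_0$, also $|\tl_i-\gamma_+|\lesssim n^{-2/3+\epsilon}$. These two cases prove both assertions. \qed

\subsection{Proof of Theorem \ref{T2}}
\textbf{Proof of (i).} By Theorem \ref{T1}, Lemma \ref{out} applies at $x=\tl_i$. From \eqref{ev},
\begin{equation}\label{outvec}
\tw_i=-G(\tl_i)Yc_i,\qquad \big(D^{-1}+Y^\top G(\tl_i)Y\big)c_i=0,\qquad c_i^\top Y^\top G(\tl_i)^2Yc_i=1 .
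\end{equation}
Put $\varepsilon_i=n^{-1/2}(1-\dc/d_i)^{-3/2}$. By \eqref{scales} and Theorem \ref{T1}, both $\varepsilon(x)/(\kappa m'(x))$ and $|\tl_i-\fa_i|/\kappa$ are $\Op(\varepsilon_i)$. Also $|m''|\le2m'/\kappa$. The last identity in \eqref{outvec} therefore gives
\[
\|c_i\|^2=f'(-1/d_i)(1+\Op(\varepsilon_i))\asymp d_i(d_i-\dc).
\]
The middle identity, Lemma \ref{out} and \eqref{secular} give
\[
\|(D^{-1}-d_i^{-1})c_i\|\prec\varepsilon(\tl_i)\|c_i\|\asymp n^{-1/2}.
\]
By \eqref{ev} and $\hl_i\asymp\st+d_i$, the $k$th coordinate of this bound is the second claim. The bound also implies $c_i^\top D^{-1}c_i=d_i^{-1}\|c_i\|^2(1+\Op(\varepsilon_i))$. Dividing by $\hl_i=(\st+\fa_i)(1+\Op(n^{-1/2}))$ gives the first claim.

\medskip\noindent\textbf{Proof of (ii).} Let $z=\tl_i+\ii\eta$ with $\eta=n^\epsilon\Delta_i$. By Theorem \ref{T1} and \eqref{imm}, with high probability $n^\epsilon\lesssim n\eta\im m\lesssim n^{2\epsilon}$. Hence $\Psi\lesssim n^{-\epsilon/2}\im m$. We also have
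\[
|d_k^{-1}+m(z)|\gtrsim\varpi_i+\im m(z).
\]
For $i\le3n/4$, this follows from $\im m\gtrsim(i/n)^{1/3}+|m(z)+\dc^{-1}|$. For larger $i$, it follows from $\operatorname{Re}m\gtrsim1$. Lemma \ref{iso} now shows that $\|(D^{-1}+Y^\top GY)^{-1}\|\lesssim\varpi_i^{-1}$. By \eqref{ev} and the Ward identity,
\[
Y^\top\tw_i+Y^\top GYc_i=(D^{-1}+Y^\top GY)c_i=-\ii\eta Y^\top G\tw_i=\mathrm O\big(\sqrt{\eta\im m}\big).
\]
As $\epsilon$ is arbitrary,
\begin{equation}\label{ci}
\|c_i\|+\|Y^\top\tw_i\|\prec n^{-1/2}\varpi_i^{-1}.
\end{equation}
The claim follows from \eqref{ev}, since $c_i(k)^2/d_k\le\|c_i\|\,\|Y^\top\tw_i\|$. \qed

\subsection{Proof of Theorem \ref{T3}}
We normalize $\hs B=1$.

\medskip\noindent\textbf{Proof of (i).} Here $BV=B^\top V=0$. Let $M=X^\top BX-\tr B$, so that $\hs M\prec n$. Choose $\mathcal C$ so that $f(-1/(\dc+\tau))\ge\gamma_++3c$. We claim that, for $z,z'\in\mathcal C$ with $|\im z|,|\im z'|\ge n^{-2}$,
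\begin{equation}\label{two}
Y^\top G(z)MG(z')Y=\int\frac{\alpha_B(t)-\tr B}{(t-z)(t-z')}\,\varrho(\dd t)+\Op(1).
\end{equation}
Let $v,v'$ be columns of $V$, and put $y=y(v)$ and $g=Gy$. Primes refer to $(z',v')$. By rigidity and interlacing, $\|G\|+\|G^{(\mu)}\|\prec1$. Thus $\|K\|\prec n^{-1/2}$ and $\|s\|\prec1$ in \eqref{schur}, and
\[
g=g^\circ+g_\mu s,\qquad g^\circ=G^{(\mu)}y,\qquad g_\mu=G_{\mu\mu}s^\top y,\qquad s^\top y=x_\mu^\top(n^{-1/2}v-K^\top y)\prec n^{-1/2}.
\]
Since $B\Pi v=0$, applying Lemma \ref{out} to each row of $B$ gives $\|BXg\|\prec1$. Then $\|BXg^\circ\|\prec1$ as well. Next,
\begin{align}
s^\top Ms'&=x_\mu^\top\big(B-BXK'-K^\top X^\top B+K^\top MK'\big)x_\mu-\tr B,\label{ss}\\
s^\top Mg'^\circ&=x_\mu^\top\big(BXg'^\circ-K^\top Mg'^\circ\big),\label{sg}
\end{align}
where the expressions in parentheses are independent of $x_\mu$. The last three matrices in \eqref{ss} have rank at most $n$ and Hilbert--Schmidt norm $\Op(1)$. Hence
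\[
s^\top Ms'\prec\sqrt n,\qquad (1-\E_\mu)s^\top Ms'\prec1,
\]
and in the same way $e_\mu^\top Ms'\prec\sqrt n$. It follows that $e_\mu^\top Mg'=x_\mu^\top BXg'^\circ+g'_\mu e_\mu^\top Ms'\prec1$ for every $\mu$. Therefore $\|Mg'\|\prec\sqrt n$, and then $\|Mg'^\circ\|\prec\sqrt n$. Now \eqref{sg} gives $s^\top Mg'^\circ\prec1$. By symmetry, $g^{\circ\top}Ms'\prec1$. Consequently,
\[
g^\top Mg'-g^{\circ\top}Mg'^\circ\prec n^{-1/2}.
\]
The second term does not depend on $x_\mu$. Burkholder's inequality for the martingale that reveals the columns thus gives $g^\top Mg'-\E g^\top Mg'\prec1$.

To compute the expectation, write
\[
g^\top Mg'=\sum_\mu y_\mu G_{\mu\mu}\,s^\top Mg'^\circ+\sum_\mu y_\mu(s'^\top y')\,(GMG')_{\mu\mu}.
\]
In the first sum, replacing $G_{\mu\mu}$ by $m$ costs $\Op(1)$. The result is centered, by \eqref{sg} and $v^\top B=0$, $Kv=0$. In the second sum,
\[
(GMG')_{\mu\mu}=m(z)m(z')\,\E_\mu[s^\top Ms']+\Op(1),\qquad \E_\mu[y_\mu s'^\top y']=v^\top v'/n .
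\]
Hence $\E g^\top Mg'=v^\top v'\,n^{-1}\E\tr GMG'+\Op(1)$. Proposition \ref{eth}, \eqref{al0} and rigidity evaluate this trace and prove \eqref{two}.

For $x,x'\ge\gamma_++2c$, put
\[
h=\tr B(1+m(x)\Sigma)^{-1}(1+m(x')\Sigma)^{-1}-\tr B=\mathrm O(\sqrt n),\qquad I=\int\frac{\varrho(\dd t)}{(t-x)(t-x')}.
\]
By \eqref{al1}, the integral in \eqref{two} at $(x,x')$ equals $hI$. Integrate \eqref{two} and Lemma \ref{out} by means of \eqref{cauchy}. The parts of $\mathcal C$ with $|\im z|<n^{-2}$ are negligible, since $\|M\|\prec n$. We obtain, simultaneously in $x,x'$,
\[
Y^\top G(x)MG(x')Y=hI+\Op\Big(\frac1{xx'}\Big),\qquad Y^\top G(x)G(x')Y=I+\Op\Big(\frac{n^{-1/2}}{xx'}\Big).
\]
Thus $Y^\top G(x)(M-h)G(x')Y\prec(xx')^{-1}$. Take $(x,x')=(\tl_i,\tl_j)$ and multiply by $c_i^\top$ and $c_j$, whose norms are comparable to $\tl_i$ and $\tl_j$. By \eqref{outvec},
\[
\tw_i^\top M\tw_j=\delta_{ij}h+\Op(1).
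\]
Finally, $m(\tl_i)-m(\fa_i)\prec n^{-1/2}$, so replacing $\tl_i$ by $\fa_i$ changes $h$ by $\Op(1)$.

\medskip\noindent\textbf{Proof of (ii).} Write $\tw_i=\sum_la_{il}w_l$. By \eqref{ev}, \eqref{deloc} and \eqref{ci},
\[
|a_{il}|\,|\lambda_l-\tl_i|=|w_l^\top Yc_i|\prec(n\varpi_i)^{-1}.
\]
Combining this with $|a_{il}|\le1$ and \eqref{count} gives
\begin{equation}\label{l1}
\sum_l|a_{il}|\prec\varpi_i^{-1}.
\end{equation}
Hence Proposition \ref{eth}, \eqref{al0} and rigidity imply
\[
\tw_i^\top X^\top BX\tw_j=\sum_la_{il}a_{jl}\alpha_B(\lambda_l)+\Op\big((\varpi_i\varpi_j)^{-1}\big).
\]
Since $\sum_la_{il}a_{jl}=\delta_{ij}$, the sum differs from $\delta_{ij}\alpha_B(\tl_i)$ by at most
\[
C\sqrt n\sum_l|a_{il}|\,|\lambda_l-\tl_i|\,|a_{jl}|\prec n^{-1/2}(\varpi_i\varpi_j)^{-1}.
\]
It remains to note that $\alpha_B(\tl_i)-\alpha_B(\gamma_i)\prec n^{-1/6}$. \qed

\subsection{Proof of Theorem \ref{T4}}
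Fix $\epsilon>0$ sufficiently small in terms of $\tau$. Put $\rho_l=\sqrt n$ for $l\le r_+$ and $\rho_l=1$ otherwise. We now take entries in the basis $\{\tw_l\}$ and redefine
\[
\|A\|_1=\sum_{k,l}\rho_k\rho_l|A_{kl}|,\qquad \|T\|_\infty=\max_{k,l}\frac{|T_{kl}|}{\rho_k\rho_l},\qquad \|y\|_\infty=\max_k\frac{|\tw_k^\top y|}{\rho_k}.
\]
The inequalities \eqref{rules} remain valid. By \eqref{deloc} and \eqref{l1} for non-outliers, and by the Cauchy--Schwarz inequality for outliers,
\begin{equation}\label{basic2}
\|e_\mu\|_\infty\prec n^{-1/2},\qquad \|X^\top b\|_\infty\prec\|b\| .
\end{equation}
By interlacing, the second bound in \eqref{count} also holds for $\{\tl_l\}$.

\emph{Step 1: eigenvalue gaps.} Following \cite{ntv}, we show that
\begin{equation}\label{gap}
\mathbb P(\tl_l-\tl_{l+1}\le n^{-1-\epsilon})\lesssim n^{-\epsilon/2},\qquad r_+<l<n .
\end{equation}
Let $(\lambda',w')$ be the $l$th eigenpair of $\widetilde H$ with row and column $\mu$ removed, where $w'$ is padded with a zero. The vector $q^\mu=\tS Xw'$ is independent of $x_\mu$. We have $\tl_{l+1}\le\lambda'\le\tl_l$ and
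\[
(\tl_l-\lambda')\,\tw_l^\top w'=n^{-1}(e_\mu^\top\tw_l)\,x_\mu^\top q^\mu .
\]
By \eqref{basic2}, with high probability at least $n^{1-\epsilon/2}$ indices satisfy $|e_\mu^\top\tw_l|\ge\frac12n^{-1/2}$. On the event in \eqref{gap}, each of them satisfies $|x_\mu^\top q^\mu|\le2n^{1/2-\epsilon}$.

After renormalization, the model with $n-1$ samples has the same $r_+$ and has $\varpi\ge\tau/2$. Apply Theorem \ref{T3}(ii) and \eqref{basic2} to that model. This gives $\|q^\mu\|^2\ge\|\Sigma Xw'\|^2\ge n/2$ with high probability, and $\sum_a|q^\mu_a|^3\prec\sum_a\|\tS e_a\|^3\lesssim n$. Conditionally on $q^\mu$, the Berry--Esseen theorem yields $\mathbb P(|x_\mu^\top q^\mu|\le2n^{1/2-\epsilon})\lesssim n^{-\epsilon}$. Markov's inequality for the number of such $\mu$ proves \eqref{gap}.

\emph{Step 2: reduction and derivative bounds.} Let $x=\gamma_i$. By \eqref{al1} and \eqref{ci}, the part $c_x\Sigma$ in \eqref{reg} contributes
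\[
c_xn\big(\tl_i-\gamma_i-c_i^\top Y^\top\tw_i\big)\prec n^{-1/6}\hs B
\]
to $\mathcal E_{ii}(A)$. Also $\hs{B-c_x\Sigma-B^\circ}\lesssim\theta\hs B$, because $\|\Theta-1\|\lesssim\theta$. We may therefore assume that $B$ is symmetric and regular at $x$, with $BV=0$, $\hs B=1$ and $\|B\|\lesssim n^{-\tau}$. Define
\[
M=X^\top BX-\alpha_B(x),\qquad M_1=X^\top\tS BX=X^\top\Sigma BX,\qquad P=\tw_i\tw_i^\top,\qquad J=\frac1n\sum_{l\ne i}\frac{\tw_l\tw_l^\top}{\tl_l-\tl_i}.
\]
We must show that $S=\tr MP$ converges to $\mathcal N(0,2)$. The entries of $M$ and $M_1$ satisfy
\begin{equation}\label{entries}
|M_{kl}|+\theta^{-1}|(M_1)_{kl}|\prec\rho_k\rho_l+\delta_{kl}\sqrt n\,|\tl_k-\tl_i| .
\end{equation}
For two non-outliers, this is Theorem \ref{T3}(ii). For two outliers, it follows from \eqref{LD}. For a mixed pair, it follows from \eqref{l1} and the bound $\|Mw_l\|\prec\sqrt n$ given by Proposition \ref{eth}, together with its analogues for $M_1$ and $M_1^\top$.

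Let $\chi_0:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\chi_0=1$ on $[0,1]$. Put $\chi=\chi_0(n^{-3\epsilon}\tr J^2)$, extended by zero where $\tl_i$ is a multiple eigenvalue. By \eqref{gap} and \eqref{count}, $\mathbb P(\chi=1)\to1$. For $t$ in a bounded set, define the smooth functions
\[
h=\chi\,\mathrm e^{\ii tS},\qquad \Gamma=hP,\qquad F=BX\Gamma .
\]
In the rest of the proof we work on the support of $\chi$, and \emph{we let $\prec$ absorb factors $n^{C\epsilon}$, with $C$ an absolute constant}. There $\|J\|\prec1$. The outliers are at distance of order one from $\tl_i$, so $\|J^k\|_1\prec1$ for bounded $k\ge1$. By \eqref{entries}, $\|A_1MA_2\|_1\prec1$ whenever each of $A_1,A_2$ is $P$ or such a power of $J$.

If $n\widetilde H$ varies in a symmetric direction $T$, first-order perturbation theory gives
\[
\dot P=-JTP-PTJ,\qquad \dot J=-JTJ+\tr(PT)J^2+J^2TP+PTJ^2 .
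\]
Regard $h$ and $\Gamma$ as functions of the pair $\mathcal W=(n\widetilde H,M)$, and measure a pair by the larger of its two $\|\cdot\|_\infty$ norms. Repeated use of these formulas and \eqref{rules} bounds their differentials:
\begin{equation}\label{diff}
|\dd^jh[\mathcal V_1,\dots,\mathcal V_j]|+\|\dd^j\Gamma[\mathcal V_1,\dots,\mathcal V_j]\|_1\prec\prod_{k\le j}\|\mathcal V_k\|_\infty,\qquad j\le3 .
\end{equation}

\emph{Step 3: the divergence.} By \eqref{contr} with $C=\tS$, and since $PJ=0$,
\[
\dv(BXP)=\tr B-\tr M_1J-\tr(M_1P)\tr J .
\]
The last term is $\Op(\theta)$ by \eqref{entries}, and so is the contribution of the outliers to $\tr M_1J$. For the other indices, Theorem \ref{T3}(ii) and regularity give
\[
(M_1)_{ll}=\alpha_{\Sigma B}(\tl_l)-\alpha_{\Sigma B}(\tl_i)+\Op(\theta).
\]
The argument for \eqref{key}, now with $z=\tl_i=x+\Op(n^{-2/3})$, yields
\[
\dv(BXP)=\alpha_B(x)+\Op(\theta+n^{-1/6}).
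\]
Along the vector field $BXP$, the matrix $n\widetilde H$ has derivative $M_1P+PM_1^\top$, whose $\|\cdot\|_\infty$ norm is $\Op(\theta)$. The derivative of $M$ along this field satisfies
\[
\tr\dot MP=2\,\tw_i^\top X^\top B^2X\tw_i=2\alpha_{B^2}(x)+\Op(\hs{B^2})=2+\Op(n^{-\tau}).
\]
By \eqref{diff}, $(BXP)\cdot\nabla h=2\ii th+\Op(n^{-\tau})$. Therefore
\begin{equation}\label{divF}
\E\dv F=(\alpha_B(x)+2\ii t)\,\E h+\mathrm o(1).
\end{equation}

\emph{Step 4: the higher-order terms.} Put $b_a=\|Be_a\|$ and $\beta_a=b_a+\|\tS e_a\|\lesssim1$. Let $\mathcal V_e=\partial_e\mathcal W$ and
\[
\mathcal V_e'=\partial_e^2\mathcal W=\big(2\tS_{aa}e_\mu e_\mu^\top,\ 2B_{aa}e_\mu e_\mu^\top\big).
\]
By \eqref{basic2}, $\|\mathcal V_e\|_\infty\prec n^{-1/2}\beta_a$ and $\|\mathcal V_e'\|_\infty\prec n^{-1}\beta_a$. Hence \eqref{dF} and \eqref{diff} give $\partial_e^3F_e\prec n^{-2}b_a\beta_a$ for every admissible $X$. The right side of \eqref{ibp3} is thus $\Op(n^{-1/2})$. It remains to sum the three terms of
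\[
\partial_e^2F_e=2B_{aa}\,e_\mu^\top\dd\Gamma[\mathcal V_e]e_\mu+e_a^\top BX\,\dd^2\Gamma[\mathcal V_e,\mathcal V_e]e_\mu+e_a^\top BX\,\dd\Gamma[\mathcal V_e']e_\mu
\]
against the bounded numbers $\E x_e^3$.
\begin{itemize}
\item For the first term, $\sum_a(\E x_{a\mu}^3)B_{aa}\mathcal V_{a\mu}$ is the derivative of $\mathcal W$ along $be_\mu^\top$, where $b$ is deterministic and $\|b\|\lesssim1$. Its norm is $\Op(n^{-1/2})$. The total is $\Op(n\cdot n^{-1}\cdot n^{-1/2})$.
\item The second term sums to $\Op(n^{-1/2}\sum_ab_a\beta_a^2)=\Op(\theta+n^{-1/2})$, because $\beta_a^2\lesssim\theta\|\Sigma e_a\|+\|V^\top e_a\|^2+b_a^2$.
\item The third term is linear in $\tS_{aa}$ and $B_{aa}$. Summing over $a$ replaces $e_a^\top B$ by vectors $b^\top B$, where $b$ is deterministic and $\|b\|\lesssim\sqrt n$. The total is $\Op(n\cdot\sqrt n\|B\|\cdot n^{-1}\cdot n^{-1/2})=\Op(n^{-\tau})$.
\end{itemize}
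All three totals tend to zero for small $\epsilon$. Since $\tr X^\top F=h(S+\alpha_B(x))$, \eqref{ibp3} and \eqref{divF} give $\E[hS]=2\ii t\,\E h+\mathrm o(1)$, locally uniformly in $t$. The function $\varphi(t)=\E h$ thus satisfies
\[
\varphi'(t)=-2t\varphi(t)+\mathrm o(1),\qquad \varphi(0)\to1 .
\]
Hence $\varphi(t)\to\mathrm e^{-t^2}$. As $\mathbb P(\chi=1)\to1$, the same limit holds for $\E\,\mathrm e^{\ii tS}$. \qed

\end{document}
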